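# Half-sample intervals for sharp bounds: uniform coverage without stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on treatment effects are often minima and maxima of identifiable quantities, and the usual bootstrap interval for them can fail. For the covariate-adjusted bounds on the relative treatment effect with ordinal outcomes, we show that its asymptotic coverage can be arbitrarily close to zero. We study an equally simple alternative: split the sample at random, choose the minimizer on one half, evaluate it on the other, repeat, and report percentiles. For $N$ independent and identically distributed units and bounded scores, we prove that a percentile limit of nominal level $\alpha$, widened by $o(N^{-1/2})$, errs with probability at most $2\alpha+o(1)$. The remainder is uniform over all distributions and all ways of choosing the minimizer, so no consistency, stability, margin or dimension condition is needed. If the choice is consistent with negligible bias, the limit agrees to first order with the oracle Wald limit based on all $N$ units. The result gives intervals for the relative treatment effect with any number of categories and any covariates, in randomized experiments with known assignment probabilities bounded away from zero and one.

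## 1. Confidence intervals for bounds with ordinal outcomes

Let unit $i$ have covariates $X_i$, a binary treatment $Z_i$, and potential outcomes $Y_i(1),Y_i(0)\in\{0,\ldots,J-1\}$, where $J\ge3$. We observe $O_i=(X_i,Z_i,Y_i)$ with $Y_i=Y_i(Z_i)$. Even under randomization, the data do not identify the relative treatment effect
$$
\gamma=\mathrm{pr}\{Y_i(1)>Y_i(0)\}-\mathrm{pr}\{Y_i(1)<Y_i(0)\}.
$$
For $1\le j\le J-1$ and $1\le m\le J-j$, define
$$
\ell^1_{jm}(y)=1(y\ge j)+1(y\ge j+m),\qquad \ell^0_{jm}(y)=1(y\le j-2)-1(y\ge j+m-1),
$$
and let $\delta_{jm}(x)=E[\ell^1_{jm}\{Y_i(1)\}+\ell^0_{jm}\{Y_i(0)\}\mid X_i=x]$. Theorem 1 of Lu, Zhang and Ding (2020) says that $\min_{j,m}\delta_{jm}(x)$ is the sharp upper bound on the effect at $x$. The covariate-adjusted upper bound is therefore
$$
\gamma_U=E\Big\{\min_{j,m}\delta_{jm}(X_i)\Big\}. \tag{1}
$$
Exchanging the two arms gives $-\gamma_L$, where $\gamma_L$ is the lower bound.

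Lu, Zhang and Ding (2020) used the bootstrap interval of Horowitz and Manski (2000), and noted a tension between simplicity and uniform coverage. The difficulty comes from ties in the minimum. At a tie the bootstrap is inconsistent (Andrews, 2000; Fang and Santos, 2019), and regular estimators do not exist (Hirano and Porter, 2012). Section 4.1 shows that ties in many strata can drive the coverage to zero.

Several remedies are available. Methods for intersection bounds and moment inequalities control all the candidate estimates simultaneously, which limits the number or complexity of the candidates (Chernozhukov, Lee and Rosen, 2013; Chernozhukov, Chetverikov and Kato, 2019). In (1), the candidates are all maps from covariates to pairs $(j,m)$. The closest work is that of Ji, Lei and Spector (2023), who choose a candidate on one part of the sample and evaluate it on the rest; see also Kallus (2022). A single split is valid however the candidate is chosen, but its standard error uses only part of the data. Cross-fitting restores the full-sample standard error under further conditions on the fitted models, such as stability (Bayle et al., 2020; Ji, Lei and Spector, 2023). Aggregating the intervals or $p$-values from many splits needs no stability, but keeps the larger standard error (Meinshausen, Meier and Bühlmann, 2009; Chernozhukov et al., 2018). The sequential estimator of Luedtke and van der Laan (2016) allows ties and can be efficient, but depends on an ordering of the units and on estimated conditional variances.

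We show that the percentiles of the held-out estimates are already confidence limits, up to a factor of two in the error probability. They treat the units symmetrically, need no variance estimate, and have the full-sample width in regular problems. Such percentiles have been used in prediction studies (Michiels, Koscielny and Hill, 2005; Tsamardinos, Greasidou and Borboudakis, 2018). Hartigan (1969) justified subsample percentiles for a location parameter with symmetric errors, where nothing is chosen from the data. We know of no earlier guarantee for these percentiles under an arbitrary data-dependent choice.

Section 2 states the general theorem. Section 3 applies it to $\gamma$ and studies the length of the interval. Section 4 gives the bootstrap counterexample and other applications. All proofs are in the Supporting Information.

## 2. Main results: Coverage of half-sample percentiles

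### 2.1. Notation

In this section, $O_1,\ldots,O_N$ are independent draws from a distribution $P$ on an arbitrary measurable space. Write $Pf=\int f\,dP$ and $\mathrm{var}(f)=P(f-Pf)^2$.

A *split* is a random set $H$ of held-out units. It contains each unit independently with probability $\lambda$, and is independent of the data. A *rule* takes $H$, the observations outside $H$ and possibly an independent random seed, and returns a real function $f$, called the *score*. Rules are jointly measurable and otherwise arbitrary. For a constant $c\ge0$, let
$$
T=\sum_{i\in H}\{f(O_i)-Pf\},\qquad q=\mathrm{pr}(T\ge -c\mid O_1,\ldots,O_N).
$$
Apart from the allowance $c$, $q$ is the fraction of splits on which the held-out average does not fall below its own expectation. We want to show that $q$ is rarely small.

A special case explains why. Take $\lambda=1/2$, and suppose that some $P$-preserving involution of the sample space reverses the sign of $f-Pf$ for every possible score. Let $h$ be a function of the data with values in $[0,1]$. Let $R_Hh$ be its value after the involution is applied to the held-out units. This operation leaves $f$ unchanged and reverses $T$, so
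$$
|E\{h\,\mathrm{sgn}(T)\}|\le\tfrac12E|h-R_Hh|\le Eh-E(h\,R_Hh)\le Eh-(Eh)^2.
$$
The last step holds because the average of $R_H$ over splits is an orthogonal projection that fixes constants. Consequently,
$$
E(hq)\ge (Eh)^2/2. \tag{2}
$$
A uniform random variable $q$ attains this bound when $h$ is the indicator of a lower tail.

Ordinal data have no such symmetry, and the class of possible scores can be too large for any joint Gaussian approximation. Nevertheless, (2) holds in general up to a vanishing remainder.

### 2.2. Main theorem, corollary and remarks

**Theorem 1.** For each $\lambda\in(0,1/2]$ there is a function $\varepsilon_\lambda$, with $\varepsilon_\lambda(\Lambda)\to0$ as $\Lambda\to\infty$, for which the following holds. Take any $N$, $P$, $c\ge 0$ and $\Lambda>0$, and any rule whose scores satisfy
$$
|f|\le1,\qquad c^2+N\,\mathrm{var}(f)\ge\Lambda. \tag{3}
$$
Then
$$
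E(t-q)_+\le t^2/2+\varepsilon_\lambda(\Lambda)\qquad(0\le t\le1). \tag{4}
$$
In particular, $\mathrm{pr}(q\le\alpha)\le2\alpha+\varepsilon_\lambda(\Lambda)/\alpha$ for $0<\alpha\le1/2$.

To obtain a confidence limit, draw $B$ independent splits $H_1,\ldots,H_B$ with independent seeds. Let $f_1,\ldots,f_B$ be the resulting scores, and put
$$
\widehat\theta_b=\frac{1}{|H_b|}\Big\{c+\sum_{i\in H_b}f_b(O_i)\Big\}, \tag{5}
$$
with $\widehat\theta_b=\infty$ if $H_b$ is empty. Let $\widehat\theta_{[r]}$ be the $r$th largest of these values.

**Corollary 1.** Under the conditions of Theorem 1, suppose that every possible score satisfies $Pf\ge\theta$. Then, for $1\le r\le B$,
$$
\mathrm{pr}\big(\widehat\theta_{[r]}<\theta\big)\le\frac{2r-1}{B+1}+\frac Br\,\varepsilon_\lambda(\Lambda).
$$

The nominal level is $r/(B+1)$. The guarantee thus loses at most a factor of two, and loses nothing when $r=1$. For example, the largest of 19 held-out estimates is an asymptotic 95% upper confidence limit for $\theta$, whatever the rule.

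**Remark 1.** Both (4) and the restriction $\lambda\le1/2$ are sharp. Take $c=0$ and a fixed score with positive variance. By the central limit theorem, $q$ converges in distribution to $\Phi[\{\lambda/(1-\lambda)\}^{1/2}\xi]$, where $\xi$ is standard normal. For $\lambda=1/2$ the limit is uniform, which attains (4) and the case $r=1$ of Corollary 1. For $\lambda>1/2$, the limiting ratio $\mathrm{pr}(q\le\alpha)/\alpha$ is unbounded as $\alpha\to0$.

**Remark 2.** The second condition in (3) holds with $\Lambda=c^2$ for every distribution. Any $c\to\infty$ therefore gives uniform validity, and $c=\log N$ changes (5) by only $O_P(N^{-1}\log N)$. If the variances are bounded away from zero, we can take $c=0$. Our proof gives a remainder that decreases very slowly, so the theorem is a uniform asymptotic guarantee and does not provide a useful numerical bound in small samples.

**Remark 3.** The step from (4) to a factor of two is familiar from averaged and posterior predictive $p$-values (Rüschendorf, 1982; Meng, 1994). The guarantee, and the pairing argument behind (2), resemble those of the jackknife+ for prediction (Barber et al., 2021). We do not know whether the factor two is best possible here.

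## 3. Inference on the relative treatment effect

### 3.1. Scores for the sharp bounds

Assume that the units are independent and identically distributed, that $Z_i$ is independent of $\{Y_i(1),Y_i(0)\}$ given $X_i$, and that $e(x)=\mathrm{pr}(Z_i=1\mid X_i=x)$ is known and lies in $[e_0,1-e_0]$ for some $e_0>0$. We use the dual scores of Ji, Lei and Spector (2023), which (1) makes explicit.

On the units outside $H$, fit the conditional outcome distribution in each arm by any method. For each $x$, select the pair $(j,m)$ that minimizes the fitted $\delta_{jm}(x)$, breaking ties by a fixed order. Write $\ell^1_x$ and $\ell^0_x$ for the selected functions, and $\widehat\mu_1(x)$ and $\widehat\mu_0(x)$ for their fitted means. The score is
$$
f(x,z,y)=\widehat\mu_1(x)+\widehat\mu_0(x)+\frac{z\{\ell^1_x(y)-\widehat\mu_1(x)\}}{e(x)}+\frac{(1-z)\{\ell^0_x(y)-\widehat\mu_0(x)\}}{1-e(x)}. \tag{6}
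$$
Its conditional mean at $x$ is the true $\delta_{jm}(x)$ for the selected pair. Hence $Pf\ge\gamma_U$, however poor the fit.

### 3.2. Confidence intervals

Take $\lambda=1/2$ and $c>0$. Let $\widehat U=\widehat\theta_{[r]}$, computed from the scores (6). Let $-\widehat L$ be the same quantity with the arms exchanged.

**Corollary 2.** Under the assumptions of Section 3.1, for every $J\ge 3$, every covariate distribution and every fitting method,
$$
\mathrm{pr}\big\{[\gamma_L,\gamma_U]\subseteq[\widehat L,\widehat U]\big\}\ge1-\frac{4r-2}{B+1}-\frac{2B}{r}\,\varepsilon_{1/2}\left\{\frac{c^2}{(3+2/e_0)^2}\right\}.
$$

As $c\to\infty$, both $(B,r)=(39,1)$ and $(B,r)=(999,13)$ give asymptotic coverage of at least 95%. The second choice has less Monte Carlo variation. The distribution, the number of categories, the covariates and the fitting method may all change arbitrarily with $N$.

### 3.3. Length of the intervals

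Each held-out estimate uses about half of the units. Their percentiles nevertheless reproduce the standard error for the whole sample.

**Theorem 2.** Fix $P$ and take $\lambda=1/2$. Let $f_0$ be a bounded function with $Pf_0=\theta$ and $\sigma^2=\mathrm{var}(f_0)>0$. Suppose that, as $N\to\infty$,
$$
P(f-f_0)^2=o_P(1),\qquad Pf-\theta=o_P(N^{-1/2}). \tag{7}
$$
If $c=o(N^{1/2})$, $B\to\infty$ and $r/B\to\alpha\in(0,1)$, then
$$
\widehat\theta_{[r]}=\frac1N\sum_{i=1}^Nf_0(O_i)+\Phi^{-1}(1-\alpha)\frac{\sigma}{\sqrt N}+o_P(N^{-1/2}).
$$

For $\gamma_U$, take $f_0$ to be (6) with the true conditional distributions. Condition (7) then follows from the usual margin condition. Fix $J$, and suppose that the gap between the two smallest $\delta_{jm}(X_i)$ is at most $t$ with probability $O(t)$. Suppose also that the fitted probabilities have uniform error $\rho_N=o_P(N^{-1/4})$. A wrong pair is selected only where the gap is $O(\rho_N)$, and it costs $O(\rho_N)$ there. Hence $Pf-\gamma_U=O(\rho_N^2)$ and $P(f-f_0)^2=O(\rho_N)$. This includes sample proportions in finitely many strata with unique minimizers.

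Under (7), then, the nominal level is asymptotically exact. To guarantee a one-sided error of 2.5% without (7), we take $r/B\to0.0125$. In regular problems the resulting margin is $2.24\,\sigma/\sqrt N$, compared with $1.96\,\sigma/\sqrt N$ for the oracle. The multiplier is $2.77$ for a single split into equal halves. It is $3.17$ for the median of many such limits computed at half the error level.

Without (7), Markov's inequality still gives $\mathrm{pr}(\widehat\theta_{[r]}>\theta+t)\le(B/r)\,\mathrm{pr}(\widehat\theta_1>\theta+t)$. For bounded $B/r$, the limit therefore inherits any rate of convergence of a single held-out estimate.

## 4. Applications

### 4.1. An experiment with many strata

Let $J=3$, let $X_i$ be uniform on $K$ strata, and let $e(x)=1/2$. In every stratum, let $Y_i(0)$ be uniform on $\{0,1,2\}$ and $Y_i(1)=Y_i(0)+1$ modulo 3. All three $\delta_{jm}(x)$ equal $1/3$, and $\gamma=\gamma_U=1/3$.

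Estimate the bounds by plugging in the sample proportions. The Horowitz–Manski interval is $[\widehat\gamma_L-z^*,\widehat\gamma_U+z^*]$, where $z^*$ is the nonparametric bootstrap $(1-\alpha)$-quantile of
$$
D^*=\max(\widehat\gamma_L^*-\widehat\gamma_L,\ \widehat\gamma_U-\widehat\gamma_U^*).
$$

**Proposition 1.** In this experiment, for every $\alpha\in(0,1)$,
$$
\lim_{K\to\infty}\ \limsup_{N\to\infty}\ \mathrm{pr}(\gamma\le\widehat\gamma_U+z^*)=0.
$$
The same holds if $\gamma_L$ is replaced by $\gamma_I$, the effect under conditionally independent potential outcomes.

The bootstrap sees only the fraction $\sqrt2-1$ of the bias, and with many strata the bias dominates the standard error. Corollary 2 holds in the same experiment for every $K$, including $K>N$. The proposition concerns saturated fits, and does not show that the two data analyses of Lu, Zhang and Ding (2020) are misleading.

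### 4.2. Other problems

Corollary 1 requires only bounded scores whose means lie above the target. With $c\to\infty$, it applies directly in three further settings.

1. *Other partially identified effects.* Suppose that $a_x(y_1)+b_x(y_0)\ge s(y_1,y_0)$ for all $x,y_1,y_0$, where the fitted functions $a_x$ and $b_x$ are uniformly bounded. Using them in (6) gives an upper confidence limit for $E[s\{Y_i(1),Y_i(0)\}]$ under the design of Section 3.1.

2. *Moment inequalities.* Let $\mathcal F$ be a uniformly bounded class of any size. To test whether $Pf\ge0$ for all $f\in\mathcal F$, choose scores from $\mathcal F$ by any rule and reject when $\widehat\theta_{[r]}<0$.

3. *Prediction.* Let $f$ be the bounded loss of a fitted predictor. Percentiles from repeated random holdout, with $\lambda\le1/2$, give upper confidence limits for the Bayes risk.

In each case the guarantee is for an upper limit on an infimum, or symmetrically a lower limit on a supremum. These are the directions needed to cover an identified interval.

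# Supporting Information

## S1. Overview and notation

We prove Theorem 1 by moving to a finite product space and replacing the involution of Section 2.1 by a linear reflection. Section S2 shows that this reflection nearly preserves the range $[0,1]$ and nearly reverses odd functions of a sum. Section S3 proves Theorem 1, and Section S4 proves the remaining results. Lemmas 1 and 3 adapt the smoothing and replacement method of Mossel, O'Donnell and Oleszkiewicz (2010).

Let $\Omega=\{-1,1\}^n$, and let $x=(x_1,\ldots,x_N)$ be uniform on $\Omega^N$. In Sections S1–S3, $x$ denotes this auxiliary variable, and $E_x$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote its expectation, inner product and $L^2$ norm. Let $E_i$ average over $x_i$, and define
$$
D_i=\mathrm{id}-E_i,\qquad R_i=E_i-D_i,\qquad R_A=\prod_{i\in A}R_i.
$$
Every function has the orthogonal Hoeffding decomposition $g=\sum_Sg_S$, where $g_S=\prod_{i\in S}D_i\prod_{i\notin S}E_i\,g$. Its *degree* is the largest $|S|$ with $g_S\ne0$. We have
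$$
R_Ag=\sum_S(-1)^{|S\cap A|}g_S,\qquad\sum_{i\in A}\|D_ig\|^2=\sum_S|S\cap A|\,\|g_S\|^2. \tag{S1}
$$
Thus $R_A$ is a self-adjoint isometry that preserves means and degrees. It need not preserve positivity.

Bonami's lemma states that a polynomial $G$ of degree at most $k$ in independent uniform signs satisfies $EG^4\le9^k(EG^2)^2$ (O'Donnell, 2014, Section 9.1). A function of degree at most $d$ on $\Omega^N$ is such a polynomial with $k=nd$. It therefore satisfies
$$
E_x|G|^3\le9^{nd}\|G\|^3. \tag{S2}
$$

## S2. Lemmas and their proofs

### S2.1. Lemma 1 and its proof

**Lemma 1.** Let $g$ have degree at most $d$, and let $\phi$ have an $L_0$-Lipschitz second derivative. For every $A$,
$$
|E_x\phi(R_Ag)-E_x\phi(g)|\le L_0\,9^{nd}\sum_{i\in A}\|D_ig\|^3.
$$

*Proof.* Apply the reflections one at a time. The step for coordinate $i$ changes $G=E_iG+D_iG$ into $E_iG-D_iG$, where $G$ has degree at most $d$ and $\|D_iG\|=\|D_ig\|$. Expand $\phi$ about $E_iG$ in both expressions. The linear terms have mean zero, and the constant and quadratic terms agree. The remainders contribute at most $L_0E_x|D_iG|^3/3$. Apply (S2) and sum over $i\in A$. ∎

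### S2.2. Lemma 2 and its proof

**Lemma 2.** Let $W=\sum_{i\in A}w_i(x_i)$, where $E_iw_i=0$ and $|w_i|\le\beta$. Put $v_i=E_iw_i^2$. For real $t$,
$$
\|R_A\sin(tW)+\sin(tW)\|^2\le6|t|^3\beta\sum_{i\in A}v_i.
$$

*Proof.* Write $\mathrm i=\sqrt{-1}$ and $z_i=E_i\{e^{\mathrm itw_i}R_ie^{\mathrm itw_i}\}$. Since $R_i$ is an isometry, $|z_i|\le1$. With $w_i'$ an independent copy of $w_i$,
$$
z_i=2Ee^{\mathrm it(w_i+w_i')}-Ee^{2\mathrm itw_i}.
$$
In the Taylor expansion, the linear terms vanish and the quadratic terms cancel. Hence
$$
|1-z_i|\le\frac{|t|^3}{6}\big(2E|w_i+w_i'|^3+8E|w_i|^3\big)\le3|t|^3\beta v_i.
$$
By independence,
$$
\|R_Ae^{\mathrm itW}-e^{-\mathrm itW}\|^2=2-2\,\mathrm{Re}\prod_{i\in A}z_i\le2\sum_{i\in A}|1-z_i|.
$$
The function in the lemma is the imaginary part of the function inside this norm. ∎

### S2.3. Lemma 3 and its proof

**Lemma 3.** For integers $n\ge1$ and $d\ge2$ there is a number $Q=Q(n,d)$, not depending on $N$, with the following property. For $h:\Omega^N\to[0,1]$, let
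$$
g=\sum_{|S|\le d}\rho^{|S|}h_S,\qquad\rho=1-d^{-1/2}. \tag{S3}
$$
There is a set $I$ with $|I|\le Q$ such that, for every $A$ disjoint from $I$,
$$
\tfrac12E_x|g-R_Ag|\le E_xh-\langle g,R_Ag\rangle+6e^{-\sqrt d}.
$$

*Proof.* Put $\zeta=e^{-\sqrt d}$, and let $\Delta(y)$ be the distance from $y$ to $[0,1]$. The untruncated sum
$$
\sum_S\rho^{|S|}h_S=\prod_i\{\rho\,\mathrm{id}+(1-\rho)E_i\}h
$$
takes values in $[0,1]$. Its $L^2$ distance from $g$ is at most $\rho^d\le\zeta$, so $\|\Delta(g)\|\le\zeta$. Also $\|g\|\le1$, and $\sum_i\|D_ig\|^2\le d$ by (S1).

Let $\kappa=\zeta^3/(d\,9^{nd})$ and $I=\{i:\|D_ig\|>\kappa\}$. Then
$$
|I|\le Q:=d/\kappa^2,\qquad\sum_{i\notin I}\|D_ig\|^3\le\kappa d.
$$

Let $\phi(y)$ be the average of $\Delta^2$ over $[y-\zeta,y+\zeta]$. The function $\Delta^2$ has a Lipschitz derivative, and its second derivative lies in $[0,2]$ almost everywhere. Therefore $\Delta^2\le\phi\le\Delta^2+\zeta^2$, and $\phi''$ is $\zeta^{-1}$-Lipschitz. For $g'=R_Ag$, Lemma 1 gives
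$$
\|\Delta(g')\|^2\le E_x\phi(g')\le E_x\phi(g)+\zeta^2\le3\zeta^2.
$$

Clip $g$ and $g'$ to $[0,1]$, obtaining $\bar g$ and $\bar g'$. Then $\|g-\bar g\|+\|g'-\bar g'\|\le3\zeta$, and all four functions have norm at most one. Pointwise,
$$
|\bar g-\bar g'|\le\bar g+\bar g'-2\bar g\bar g'.
$$
Take expectations and undo the clipping. The errors are at most $3\zeta$ on the left, $3\zeta$ in the sum and $6\zeta$ in the product term. Since $E_xg=E_xg'=E_xh$, the lemma follows. ∎

## S3. Proof of Theorem 1

Let $h$ be any measurable function of the data with values in $[0,1]$. We will prove
$$
E(hq)\ge(Eh)^2/2-\varepsilon_\lambda(\Lambda). \tag{S4}
$$
Throughout, conditioning on $H$ includes conditioning on the seed, and $E$ averages over all sources of randomness. Define
$$
\tau=\{c^2+N\,\mathrm{var}(f)\}^{1/2},\qquad\varphi=(f-Pf)/\tau,\qquad V=T/\tau=\sum_{i\in H}\varphi(O_i).
$$
Both $\tau$ and $\varphi$ depend only on $H$ and the training observations. By (3),
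$$
P\varphi=0,\qquad NP\varphi^2\le1,\qquad|\varphi|\le2\Lambda^{-1/2}. \tag{S5}
$$

### S3.1. Step 1: Smoothing the indicator

Fix $0<\eta<1/2$. Choose a finite linear combination $\psi$ of functions $y\mapsto\sin(ty)$ such that $|\psi|\le1$ everywhere and $\psi\ge1-\eta$ on $[\eta,1/\eta]$. A Fejér mean of sufficiently high order of the odd square wave with half-period $2/\eta$ has these properties. Let $L$ be the Lipschitz constant of $\psi$. Since $\psi$ is odd,
$$
1(T\ge-c)\ge\frac{1+\psi(V)}2-\frac\eta2-1(V<-1/\eta)-1(-\eta<V<-c/\tau).
$$
By (S5) and Chebyshev's inequality, $\mathrm{pr}(V<-1/\eta)\le\eta^2$.

The last event is possible only if $c<\eta\tau$. In that case $N\,\mathrm{var}(f)\ge\tau^2/2$, which also requires $N\ge\Lambda/2$. For such $N$, Chebyshev's inequality gives $\mathrm{pr}(|H|<\lambda N/2)\le8/(\lambda\Lambda)$.

Now condition on $H$ and the training observations, with $c<\eta\tau$ and $|H|\ge\lambda N/2$. Then $V$ has variance at least $\lambda/4$, and its independent centered summands are bounded by $2\Lambda^{-1/2}$. By the Berry–Esseen inequality, it lies in a given interval of length $\eta$ with probability at most $\eta\lambda^{-1/2}+8(\lambda\Lambda)^{-1/2}$. It follows that
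$$
E(hq)\ge\tfrac12Eh+\tfrac12E\{h\psi(V)\}-\epsilon_1, \tag{S6}
$$
where
$$
\epsilon_1=\eta/2+\eta^2+\eta\lambda^{-1/2}+8(\lambda\Lambda)^{-1/2}+8(\lambda\Lambda)^{-1}.
$$

### S3.2. Step 2: Reducing to a finite sample space

Fix $n\ge1$. Draw an array $(O_{i,\omega}:1\le i\le N,\ \omega\in\Omega)$ with independent entries from $P$. Draw $x$ uniformly from $\Omega^N$, with the array, $x$ and $H$ mutually independent. We may take $O_i=O_{i,x_i}$.

For $i\in H$, put
$$
\bar\varphi_i=2^{-n}\sum_{\omega\in\Omega}\varphi(O_{i,\omega}),\qquad w_i=\varphi(O_{i,x_i})-\bar\varphi_i,
$$
and let
$$
W=\sum_{i\in H}w_i,\qquad v=\sum_{i\in H}E_iw_i^2,\qquad\beta=4\Lambda^{-1/2}.
$$
Given the array, $H$ and $x_{H^c}$, each $w_i$ depends only on $x_i$, has mean zero, and is bounded in absolute value by $\beta$.

Given $H$ and the training observations, the rows indexed by $H$ still have independent entries from $P$. Hence (S5) gives
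$$
Ev\le1,\qquad E(V-W)^2=E\Big(\sum_{i\in H}\bar\varphi_i\Big)^2\le2^{-n}.
$$
Therefore
$$
|E\{h\psi(V)\}-E\{h\psi(W)\}|\le L\,2^{-n/2}. \tag{S7}
$$
This error does not involve $N$ or the original sample space.

### S3.3. Step 3: Removing high-degree terms

Given the array, $h$ is a function on $\Omega^N$. Fix $d\ge2$, and take $g$ and $I$ from Lemma 3. They are determined by the array and are therefore independent of $H$.

Write $s=\psi(W)$. For $i\in H$, only the summand $w_i$ depends on $x_i$, so $E_i(D_is)^2\le L^2E_iw_i^2$. By (S1),
$$
E\sum_S(1+|S\cap H|)\|s_S\|^2\le1+L^2. \tag{S8}
$$
No restriction on how $s$ depends on the training coordinates has been used.

By (S3), $h-g=\sum_Sa_{|S|}h_S$, where $a_k=1-\rho^k$ for $k\le d$ and $a_k=1$ otherwise. In both cases $a_k^2/(1+k)\le d^{-1/2}$. Since $|S\cap H|$ is binomial,
$$
E\frac1{1+|S\cap H|}\le\frac1{\lambda(1+|S|)}.
$$
The independence of $H$ and the array now gives
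$$
E\sum_S\frac{a_{|S|}^2\|h_S\|^2}{1+|S\cap H|}\le\frac{1}{\lambda\sqrt d}.
$$
Combining this with (S8) by the Cauchy–Schwarz inequality, we obtain
$$
|E\langle h-g,s\rangle|\le\{(1+L^2)/\lambda\}^{1/2}d^{-1/4}. \tag{S9}
$$

### S3.4. Step 4: Reflecting the held-out coordinates

Let $A=H\setminus I$ and $s'=\psi(\sum_{i\in A}w_i)$. Then $|s-s'|\le L\beta Q$. Fix $x_{H^c}$, apply Lemma 2 to each term of $\psi$, and then average over $x_{H^c}$. This gives
$$
\|s'+R_As'\|\le C_\psi(\beta E_xv)^{1/2},
$$
where $C_\psi$ depends only on $\psi$. Since $R_A$ is self-adjoint,
$$
\langle g,s'\rangle=\tfrac12\langle g-R_Ag,s'\rangle+\tfrac12\langle g,s'+R_As'\rangle.
$$
Use $|s'|\le1$ and Lemma 3 for the first term, and $\|g\|\le1$ for the second. Taking expectations yields
$$
|E\langle g,s\rangle|\le Eh-E\langle g,R_Ag\rangle+6e^{-\sqrt d}+C_\psi\beta^{1/2}+L\beta Q. \tag{S10}
$$

Given the array, each index outside $I$ belongs to $A$ independently with probability $\lambda$. Therefore (S1) gives, with $0^0=1$,
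$$
E\big(\langle g,R_Ag\rangle\mid\text{array}\big)=\sum_S(1-2\lambda)^{|S\setminus I|}\|g_S\|^2\ge(E_xh)^2.
$$
This is where we use $\lambda\le1/2$. By Jensen's inequality, $E\langle g,R_Ag\rangle\ge(Eh)^2$. Together with (S7), (S9) and (S10), this proves
$$
|E\{h\psi(V)\}|\le Eh-(Eh)^2+\epsilon_2, \tag{S11}
$$
where
$$
\epsilon_2=L\,2^{-n/2}+\{(1+L^2)/\lambda\}^{1/2}d^{-1/4}+6e^{-\sqrt d}+C_\psi\beta^{1/2}+L\beta\,Q(n,d).
$$

### S3.5. Step 5: Choosing the constants

Let $\varepsilon_\lambda(\Lambda)$ be the infimum of $\epsilon_1+\epsilon_2/2$ over $\eta$, $n$ and $d$, with one function $\psi$ fixed for each $\eta$. It depends only on $\lambda$ and $\Lambda$, and (S6) and (S11) give (S4). To see that it tends to zero, first choose $\eta$ small, which fixes $L$ and $C_\psi$. Next choose $n$ and $d$ large, which fixes $Q$. Finally let $\Lambda\to\infty$, so that $\beta\to0$.

Take $h=1(q<t)$ and $u=Eh$. Then (S4) implies
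$$
E(t-q)_+=tu-E(hq)\le tu-u^2/2+\varepsilon_\lambda(\Lambda)\le t^2/2+\varepsilon_\lambda(\Lambda).
$$
The last assertion of the theorem follows from $1(q\le\alpha)\le(2\alpha-q)_+/\alpha$. ∎

## S4. Proofs of the remaining results

### S4.1. Proof of Corollary 1

Let $M$ count the splits with $T\ge-c$. Given the data, $M$ is binomial with parameters $B$ and $q$. Each such split has $\widehat\theta_b\ge Pf_b\ge\theta$, so $\widehat\theta_{[r]}<\theta$ implies $M\le r-1$.

Put $\chi(k)=(2r-1-k)_+/r$, which is at least $1(k\le r-1)$, and let $\Psi(p)=E\chi\{\mathrm{Bin}(B,p)\}$. Differentiating this Bernstein polynomial shows that $\Psi$ is nonincreasing and convex, with $\Psi'(0)=-B/r$. Taylor's formula gives
$$
\Psi(p)=\Psi(1)-\Psi'(1)(1-p)+\int_0^1(t-p)_+\Psi''(t)\,dt.
$$
The functions $(t-p)_+$, including the one with $t=1$, have nonnegative coefficients of total mass $B/r$. Since $\int_0^1(t-p)_+\,dp=t^2/2$, inequality (4) implies
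$$
\mathrm{pr}(M\le r-1)\le E\Psi(q)\le\int_0^1\Psi(p)\,dp+\frac Br\varepsilon_\lambda(\Lambda).
$$
The integral equals $(B+1)^{-1}\sum_{k=0}^B\chi(k)$, which is at most $(2r-1)/(B+1)$. ∎

### S4.2. Proof of Corollary 2

The functions $\ell^1_{jm}$ take values in $[0,2]$, and the functions $\ell^0_{jm}$ take values in $[-1,1]$. So do their respective fitted means. Thus (6) is bounded in absolute value by $C=3+2/e_0$, and $Pf\ge\gamma_U$ by Section 3.1. Apply Corollary 1 with score $f/C$, allowance $c/C$, target $\gamma_U/C$ and $\Lambda=c^2/C^2$. Repeat with the arms exchanged and add the two error probabilities. ∎

### S4.3. Proof of Theorem 2

Let $P_N$ and $P_H$ denote averages over all units and over the held-out units. For one split,
$$
\widehat\theta_1-P_Nf_0=(P_H-P_N)f_0+(P_H-P)(f-f_0)+(Pf-\theta)+c/|H|.
$$
We have $|H|/N\to1/2$ in probability. The second term is $o_P(N^{-1/2})$ by (7) and Chebyshev's inequality, conditional on $H$ and the training data. The last two terms are $o_P(N^{-1/2})$ by assumption.

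With the independent uniform signs $\nu_i=2\cdot1(i\in H)-1$,
$$
\sqrt N(P_H-P_N)f_0=\frac{N}{2|H|}\,\frac1{\sqrt N}\sum_{i=1}^N\nu_i\{f_0(O_i)-P_Nf_0\}.
$$
By the Lindeberg theorem, its conditional law given the data converges in probability to $\mathcal N(0,\sigma^2)$. Markov's inequality shows that the other three terms are also negligible conditionally, in probability. Hence $\sqrt N(\widehat\theta_1-P_Nf_0)$ has the same conditional limit.

The $B$ replicates are conditionally independent, so their empirical distribution function converges in probability to $\Phi(\cdot/\sigma)$ at every point. The limit is continuous and strictly increasing. Therefore $\sqrt N(\widehat\theta_{[r]}-P_Nf_0)\to\sigma\Phi^{-1}(1-\alpha)$ in probability. ∎

### S4.4. Proof of Proposition 1

Fix $K$, and put $a_N=\{N/(2K)\}^{1/2}$. For each stratum $k$, the vector of the three values $a_N\{1/3-\widehat\delta_{jm}(k)\}$ converges to a centered Gaussian vector $\xi_k$. These vectors are independent across strata, with a common law that does not depend on $K$. By the bootstrap central limit theorem for proportions, the bootstrap increments converge jointly with them to independent copies $\xi_k^*$.

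Let $u$ denote the maximum of three coordinates, and put $\mu=Eu(\xi_1)$. The difference $\widehat\delta_{12}(k)-\widehat\delta_{21}(k)$ is the treated proportion in category 1 minus the control proportion in category 0. It has positive limiting variance after scaling, so the coordinates of $\xi_1$ are not all equal and $\mu>0$. As $N\to\infty$,
$$
a_N(\gamma_U-\widehat\gamma_U)\Rightarrow\frac1K\sum_{k=1}^Ku(\xi_k),\qquad a_N(\widehat\gamma_U-\widehat\gamma_U^*)\Rightarrow\frac1K\sum_{k=1}^K\{u(\xi_k+\xi_k^*)-u(\xi_k)\}.
$$
The vector $\xi_k+\xi_k^*$ has the law of $\sqrt2\,\xi_k$. As $K\to\infty$, the two averages therefore converge in probability to $\mu$ and $(\sqrt2-1)\mu$.

By the symmetry of the marginals, $a_N(\widehat\gamma_L^*-\widehat\gamma_L)$ also has iterated limit $(\sqrt2-1)\mu$. For the smooth functional $\gamma_I$, the corresponding limit is zero, because the stratum contributions are centered Gaussian variables. In either case $a_ND^*$ has iterated limit $(\sqrt2-1)\mu<\mu/2$.

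By Markov's inequality, $\mathrm{pr}(a_Nz^*>\mu/2)\le\alpha^{-1}\mathrm{pr}(a_ND^*>\mu/2)$. Consequently,
$$
\mathrm{pr}(\gamma\le\widehat\gamma_U+z^*)\le\mathrm{pr}\{a_N(\gamma_U-\widehat\gamma_U)\le\mu/2\}+\alpha^{-1}\mathrm{pr}(a_ND^*>\mu/2),
$$
and both terms vanish in the iterated limit. ∎
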